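\documentclass[fleqn,preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{The maximum column size of sparse ternary sensing matrices: doubling the Hadamard expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many columns a ternary matrix of column weight $k$ and coherence at most $r/k$ can have. The standard construction inserts a Hadamard matrix into a binary sensing matrix and multiplies its column size by about $k$. For even $r$ and $k$ a power of two, we construct explicit matrices that achieve the factor $2k$ with the same row size, density and coherence bound. We prove that no ternary matrix exceeds the factor $k+1$ when $r=1$, or $2k+4$ when $r=2$. For every fixed $r$, among matrices in which each support is shared by a growing number of columns, the best factor is asymptotically $k$ for odd $r$ and $2k$ for even $r$. Finally, for $r=2$ we show that the factor $2k$ can be approached only when $k$ is close to a power of two.
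\end{abstract}
\end{frontmatter}

\section{Introduction}

Sparse matrices with entries $0,\pm1$ are attractive in Compressed Sensing (CS), since they can be applied with few additions and no multiplications. Once the row size, the density and the coherence are prescribed, one wants as many columns as possible.

For binary matrices this problem is well understood. A binary matrix with $m$ rows, $k$ ones per column and overlaps at most $r$ has at most
\[
J=J(m,k,r)=\binom{m}{r+1}\Big/\binom{k}{r+1}
\]
columns \cite{johnson}. V. R\"odl \cite{rodl} has shown that this is asymptotically attained for fixed $k,r$. R. DeVore \cite{devore} has used polynomials of degree at most $r$ over $\F_q$ to obtain explicit matrices. With $k\le q$ evaluation points their size is $kq\times q^{r+1}$.

Ternary matrices are usually derived from binary ones. A. Amini and F. Marvasti \cite{amini} have placed Walsh--Hadamard or BCH sign patterns on the supports of DeVore's columns. P. Sasmal et al. \cite{source} have given a rule for composing two binary matrices, along with two ways of making the result ternary. The first changes some signs and keeps the column size. The second inserts a Hadamard matrix of order between $k$ and $k+r$. Related insertions are used in \cite{bryant,steiner,kumar,sjs}. Extremal problems for ternary vectors under other restrictions on inner products are studied in \cite{fk,ls,ty}.

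In the insertion method, the inner product of two columns with different supports is bounded by the overlap of the supports. Hence at most $J$ supports are available. For $k>r^2$, the Welch bound \cite{welch} allows at most $(k^2-r^2)/(k-r^2)$ columns on each of them. For fixed $r$, the method therefore stops at $(k+O(1))J$ columns, whichever sign patterns are inserted.

Is this the maximum column size of a ternary matrix? In particular, can the two devices of \cite{source}, sign changes and Hadamard insertion, achieve more together than separately? We shall see that for fixed $k,r$ and $m\to\infty$ the maximum is $(\tau(k,r)+o(1))J$ for a constant $\tau(k,r)$. Our contributions are the following:
\begin{itemize}
\item For even $r$ and $k=2^d>r$, we construct explicit ternary matrices of size $kq\times 2kq^{r+1}$ with coherence at most $r/k$. In particular, $\tau(k,r)\ge 2k$.
\item We prove $\tau(k,r)\le 2^{r-1}(k+r)$. Thus Hadamard insertion is optimal for $r=1$, and $2k\le\tau(k,2)\le 2k+4$ for $k=2^d\ge4$.
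\item For every $r$, if each support is shared by sufficiently many columns, the best factor is asymptotically $k$ for odd $r$ and $2k$ for even $r$. The number of columns required on a support does not depend on $k$.
\item We show that $\tau(k,2)/k$ can be near $2$ only if $k$ is near a power of two. So $\tau(k,2)/k$ has no limit, whereas $\tau(k,1)/k\to1$.
\end{itemize}
For $r\ge3$ and no hypothesis on the supports, a gap remains between our bounds.

Section 2 fixes notation and collects basic inequalities. Sections 3 and 4 give the construction and its extension to general row sizes. Section 5 contains the upper bounds, Section 6 treats the role of powers of two, and Section 7 has concluding remarks.

\section{Basics of ternary sensing matrices}

Let $1\le r<k$. A \emph{$(k,r)$-matrix} is a matrix $\Phi_{m\times M}$ with entries $0,\pm1$ and $k$ nonzero entries per column, such that $|\langle u,v\rangle|\le r$ for different columns $u,v$. Its density is $k/m$ and its coherence is at most $r/k$. By Gershgorin's theorem, $\Phi/\sqrt k$ has the Restricted Isometry Property of every order $k'<k/r+1$, with constant $(k'-1)r/k$. As in \cite{source}, a \emph{block matrix} has $k$ row blocks of a common size $n$, and each column has one nonzero entry in each block.

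Write $B(u)$ for the support of a column $u$, and $u_T=\prod_{x\in T}u_x$. We say that $u$ \emph{contains} $S$ if $S\subseteq B(u)$. For an $(r+1)$-set $S$ of rows, let $D(S)$ be the number of columns containing $S$, and let $\sigma$ be the number of such sets with $D(S)>0$. A \emph{flag} is a pair $(v,S)$ in which the column $v$ contains the $(r+1)$-set $S$. There are $Q=M\binom{k}{r+1}$ flags. We define the \emph{gain} of $\Phi$ by
\[
\gamma(\Phi)=Q/\sigma,
\]
and let $\tau(k,r)$ be the supremum of the gains of all $(k,r)$-matrices. Binary $(k,r)$-matrices have gain $1$. We always have $\sigma\le\binom m{r+1}$, and $\sigma\le\binom k{r+1}n^{r+1}$ for block matrices. Hence
\begin{equation}\label{eq:size}
M\le\gamma(\Phi)J,\qquad\text{and}\qquad M\le\gamma(\Phi)n^{r+1}\ \text{ for block matrices.}
\end{equation}

For a pair of columns, put $w=w(u,v)=|B(u)\cap B(v)|$ and $s=\langle u,v\rangle$. All sums over pairs are over ordered pairs. For a uniformly random flag, $D=D(S)$ satisfies
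\begin{equation}\label{eq:flag}
\E\frac1D=\frac1{\gamma(\Phi)},\qquad\text{and so}\qquad \gamma(\Phi)\le\E D=\frac1Q\sum_{u,v}\binom{w}{r+1}.
\end{equation}
Finally, let $e_t=e_t(u,v)=\sum_{|T|=t}u_Tv_T$. Then $e_t=0$ for $w<t$, and $e_2=(s^2-w)/2$. Part (c) below is an inequality of Delsarte's type \cite{delsarte}.

\begin{lemma}\label{lem:basic}
Every $(k,r)$-matrix has the following properties.
\begin{enumerate}
\item[(a)] $D(S)\le 2^r(k-r)$ for every $(r+1)$-set $S$.
\item[(b)] $|e_t(u,v)|\le 2^rw^{t/2}$ for $u\ne v$ and $t\ge1$.
\item[(c)] For $1\le t\le k$ and $j\ge0$, with the terms having $w<t$ omitted,
\[
-\sum_{u\ne v}e_t\binom{w-t}{j}\le M\binom kt\binom{k-t}{j}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Up to sign, there are $2^r$ patterns on $S$. Take $p$ columns with the same pattern up to sign, negate some of them so that they agree on $S$, and delete the rows in $S$. The resulting vectors have squared norm $k-r-1$ and inner products at most $-1$. Their sum has squared norm at most $p(k-r-1)-p(p-1)$, so $p\le k-r$.

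(b) The number $e_t$ is the coefficient of $z^t$ in $(1\pm z)^{|s|}(1-z^2)^{(w-|s|)/2}$, and $|s|\le r$.

(c) Summing over disjoint sets $T,U$ of sizes $t,j$, we have
\[
\sum_{u,v}e_t\binom{w-t}{j}=\sum_{T,U}\Big(\sum_{u:\,B(u)\supseteq T\cup U}u_T\Big)^2\ge0 .
\]
Now separate the terms with $u=v$.
\end{proof}

\section{Construction procedure}

We start from a binary matrix with twice as many columns as DeVore's, in which overlaps can be as large as $r+2$. We then change signs so that a cancellation occurs on every overlap of size greater than $r$, whichever Hadamard columns are inserted.

Let $r\ge2$ be even, let $k>r$ be a power of two, and let $q=k^\nu$ for an integer $\nu\ge r/2$. Let $\Tr_q$ and $\Tr_k$ denote the traces from $\F_q$ and $\F_k$ to $\F_2$.

{\bf Step-1:} Choose $\alpha,\theta\in\F_q$ with $\F_k(\alpha)=\F_q$ and $\Tr_q(\theta)=1$.

{\bf Step-2:} Let $\mathcal P$ be the set of $f\in\F_q[X]$ of degree at most $r+2$ that have no $X^{r+1}$ term and satisfy $f'(\alpha)\in\{0,1\}$. This is an additive group. The first two conditions define a space of dimension $r+2$. On it, $f\mapsto f'(\alpha)$ is a nonzero linear functional, as $f=X$ shows. Hence $|\mathcal P|=2q^{r+1}$.

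{\bf Step-3:} For $f\in\mathcal P$, form the polynomial $f^*(X)=\dfrac{f(X)+f(\alpha)}{X+\alpha}$. The map $f\mapsto f^*$ is additive.

{\bf Step-4:} Index the rows of $\Phi$ by $(x,y)\in\F_k\times\F_q$ and its columns by $(f,b)\in\mathcal P\times\F_k$. Set
\[
\Phi_{(x,y),(f,b)}=\begin{cases}(-1)^{\Tr_q(\theta f^*(x))+\Tr_k(bx)}&\text{if } y=f(x),\\ 0&\text{otherwise.}\end{cases}
\]
The first term in the exponent is the sign change, and the second is the Walsh--Hadamard matrix.

\begin{lemma}\label{lem:roots}
Suppose a nonzero $f\in\mathcal P$ has at least $r+1$ distinct roots in $\F_k$. Then $f=c\prod_{i=1}^{r+2}(X+z_i)$ with $c\ne0$ and all $z_i\in\F_k$, and
\[
\sum_i z_i=0,\qquad \sum_i f^*(z_i)=1 .
\]
\end{lemma}
\begin{proof}
The degree of $f$ is at least $r+1$, and $f$ has no $X^{r+1}$ term. So the degree is $r+2$ and the roots, counted with multiplicity, sum to zero. The last root therefore lies in $\F_k$ too.

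Write $f=cg$ with $g\in\F_k[X]$ monic. As $g$ has a simple root, $g'\ne0$. The odd exponents in $g$ are at most $r-1$, so in characteristic two we have $g'=p(X^2)$ with $p\in\F_k[X]$ and $\deg p\le r/2-1<\nu$. Since $\alpha$ is a power of $\alpha^2$, the element $\alpha^2$ has degree $\nu$ over $\F_k$. Thus $f'(\alpha)=c\,p(\alpha^2)\ne0$, which forces $f'(\alpha)=1$.

From $f(z_i)=0$ we get $f^*(z_i)=c\prod_{j\ne i}(\alpha+z_j)$. This also holds when $z_i=\alpha$, since then $f^*=f/(X+\alpha)$. By the product rule, these values sum to $f'(\alpha)$.
\end{proof}

\begin{theorem}\label{thm:construction}
The matrix $\Phi$ is a block $(k,r)$-matrix of size $kq\times2kq^{r+1}$. In particular, $\tau(k,r)\ge\gamma(\Phi)\ge2k$.
\end{theorem}
\begin{proof}
Take different columns $(f_1,b_1)$ and $(f_2,b_2)$, and put $f=f_1+f_2\in\mathcal P$ and $b=b_1+b_2$. Their inner product is
\[
s=\sum_{x\in\F_k,\ f(x)=0}\xi(x),\qquad\text{where}\quad \xi(x)=(-1)^{\Tr_q(\theta f^*(x))+\Tr_k(bx)} .
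\]
If $f=0$, then $b\ne0$ and $s=0$. If $f$ has at most $r$ roots in $\F_k$, then $|s|\le r$. Otherwise Lemma \ref{lem:roots} applies and gives
\[
\prod_{i=1}^{r+2}\xi(z_i)=(-1)^{\Tr_q(\theta)}=-1 .
\]
\textbf{Case 1:} The $z_i$ are distinct. An even number of signs with product $-1$ cannot all be equal. Hence $|s|\le(r+2)-2=r$.\\
\textbf{Case 2:} One root is repeated, say $z_{r+1}=z_{r+2}$. Then $\xi(z_1)\cdots\xi(z_r)=-1$. Since $r$ is even, these $r$ signs are not all equal, and $|s|\le(r-2)+1$.

The bound on the gain follows from (\ref{eq:size}).
\end{proof}

\noindent\textbf{Remark-1:} For fixed $f$, the $kq$ columns $(f+a,b)$ with $a\in\F_q$ and $b\in\F_k$ are pairwise orthogonal. So $\Phi/\sqrt k$ is a union of $2q^r$ orthonormal bases, and in particular a tight frame.

\noindent\textbf{Remark-2:} We have $2k>k+r$ always, and $2k>(k^2-r^2)/(k-r^2)$ for $k\ge2r^2$. In the latter range, $\Phi$ has a larger gain than any matrix obtained by placing sign patterns on a binary matrix with overlaps at most $r$.

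\subsection{Example}
For $r=2$ we may take $q=k$ and $\alpha=0$. Then
\[
f=a_0+\lambda X+a_2X^2+a_4X^4,\qquad f^*=\lambda+a_2X+a_4X^3,\qquad\lambda\in\{0,1\},
\]
and $\Phi$ has size $k^2\times2k^4$. For $k=8$ this is a $64\times8192$ matrix of density $1/8$ and coherence at most $1/4$. The Hadamard expansion of DeVore's matrix with these parameters has size $64\times4096$. In this example the supports are binary affine subspaces and the signs are quadratic, so the columns are particular binary subspace chirps in the sense of \cite{chirps}.

\section{An application to general row sizes}

The composition rule of \cite{source} remains valid when one of its two inputs is ternary. It carries the doubling over to other block sizes.

\begin{theorem}\label{thm:compose}
Let $r,k,q$ be as in Section 3. If $n=qq_1\cdots q_j$ with prime powers $q_i\ge k$, then there is a block $(k,r)$-matrix of size $kn\times2kn^{r+1}$. For arbitrary $n\to\infty$, there is one with $kn$ rows and $(2-o(1))kn^{r+1}$ columns.
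\end{theorem}
\begin{proof}
Let $\Phi$ and $\Psi$ be block $(k,r)$-matrices, with $\Psi$ binary. For columns $u$ of $\Phi$ and $\psi$ of $\Psi$, form the column whose $l$-th block is $u^{(l)}\otimes\psi^{(l)}$. The inner product of the columns formed from $(u,\psi)$ and $(v,\psi')$ is
\[
\sum_{l=1}^k\langle u^{(l)},v^{(l)}\rangle\langle\psi^{(l)},\psi'^{(l)}\rangle .
\]
This equals $\langle u,v\rangle$ if $\psi=\psi'$. Otherwise it has at most $r$ nonzero terms, each equal to $\pm1$. So we obtain a block $(k,r)$-matrix, and both block sizes and column sizes multiply.

Apply this repeatedly, starting from Theorem \ref{thm:construction} and using DeVore's $kq_i\times q_i^{r+1}$ matrices. For arbitrary large $n$, take $j=1$ and let $q_1$ be the largest prime not exceeding $n/q$. Then $qq_1=(1-o(1))n$, and we pad each block with zero rows.
\end{proof}

For matrices without block structure we use the packing theorem of R\"odl and Frankl--R\"odl \cite{rodl,fr}: if $F$ is a fixed $(r+1)$-uniform hypergraph with $\sigma\ge1$ edges, then the complete $(r+1)$-uniform hypergraph on $m$ vertices contains $(1-o(1))\binom m{r+1}/\sigma$ edge-disjoint copies of $F$.

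\begin{proposition}\label{prop:limit}
For fixed $k,r$, the maximum column size of a $(k,r)$-matrix with $m$ rows, divided by $J(m,k,r)$, tends to $\tau(k,r)$ as $m\to\infty$.
\end{proposition}
\begin{proof}
The upper bound is (\ref{eq:size}). Conversely, given a $(k,r)$-matrix $\Phi$, let $F$ be the hypergraph of the sets $S$ with $D(S)>0$. Place a copy of $\Phi$ on each copy of $F$ in the packing. Columns from different copies overlap in at most $r$ rows, since $r+1$ common rows would form a common edge. This gives a $(k,r)$-matrix with $(1-o(1))\gamma(\Phi)J$ columns.
\end{proof}

\section{Upper bounds on the column size}

\subsection{Arbitrary ternary matrices}
We combine Johnson's shortening argument \cite{johnson} with the standard inequality $(\tr G)^2\le\operatorname{rank}(G)\tr(G^2)$ for symmetric matrices.

\begin{theorem}\label{thm:upper}
Every $(k,r)$-matrix satisfies $\gamma(\Phi)\le2^{r-1}(k+r)$.
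\end{theorem}
\begin{proof}
Fix an $r$-set $R$ of rows, and let $\sigma_R$ count the $(r+1)$-sets $S\supset R$ with $D(S)>0$. The columns containing $R$ fall into $2^{r-1}$ classes according to their pattern on $R$ up to sign. Take a class with $p$ columns, negate some of them so that all agree on $R$, and delete the rows in $R$.

The resulting vectors are supported on $\sigma_R$ rows. Their Gram matrix is $G=(k-r)I-A$, where $A$ has zero diagonal and entries in $[0,2r]$. Since $\mathbf 1^TG\mathbf 1\ge0$, the entries of $A$ sum to at most $p(k-r)$. Hence
\[
\tr(G^2)\le p(k-r)^2+2rp(k-r)=p(k-r)(k+r).
\]
The rank inequality gives $p\le\sigma_R(k+r)/(k-r)$. Summing over all classes and all $R$, we obtain
\[
M\binom kr\le2^{r-1}\,\frac{k+r}{k-r}\,(r+1)\sigma ,
\]
which is the assertion.
\end{proof}

\noindent\textbf{Remark-3:} A block $(k,2)$-matrix has at most $2(k+2)n^3$ columns. So for $r=2$, the matrices of size $kn\times2kn^3$ constructed above are optimal to within a factor $1+2/k$.

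For $r=1$ the bound shows that Hadamard insertion cannot be improved.

\begin{theorem}\label{thm:one}
If a Hadamard matrix of order $k+1$ exists, then $\tau(k,1)=k+1$. As $k\to\infty$ through all integers, $\tau(k,1)=(1+o(1))k$.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}. Deleting one row from a Hadamard matrix of order $k+1$ leaves a $(k,1)$-matrix of gain $k+1$.

For general $k$, we use a consequence of Craigen's theorem \cite{craigen}: a Hadamard matrix of order $2^ta$ exists whenever $a\ge1$ and $t\ge\frac23\log_2a+6$. Let $2^t$ be the least power of two with $2^t\ge64k^{2/5}$. For large $k$, there is then a Hadamard matrix of order $h=2^t\lfloor k/2^t\rfloor$, and $j=k-h=O(k^{2/5})$.

Choose a prime $p\in[\sqrt k,2\sqrt k]$. Below the Hadamard matrix, append the DeVore columns of $h$ distinct polynomials of degree at most one over $\F_p$, evaluated at $j$ points. This is a $(k,1)$-matrix with $h+jp=k+o(k)$ rows. Its gain is at least $h\binom k2/\binom{h+jp}2=(1-o(1))k$.
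\end{proof}

\subsection{Matrices with repeated supports}
We now show that, once supports are used many times, doubling is the only possible improvement and it requires $r$ to be even. No assumption is made on the overlaps or on the sign patterns. The parity of $r$ enters through a moment argument, in the spirit of Tiet\"av\"ainen's bound on the covering radius \cite{tiet}.

\begin{lemma}\label{lem:parity}
Let $w\ge r+1$, and let $\xi$ be a random vector in $\{\pm1\}^w$ whose sum $s$ always satisfies $|s|\le r$. Suppose that $\E\xi_T=0$ for every nonempty $T$ of even size at most $r+1$. Then $r$ is even, $w=r+2$, and $\xi_1\cdots\xi_w=-1$ almost surely.
\end{lemma}
\begin{proof}
Since $r+1\le w=\E s^2\le r^2$, we have $r\ge2$. Multiply $\xi$ by an independent uniform sign. Any $r+1$ coordinates are now independent and uniform.

Given that $r$ specified coordinates equal $+1$, the mean of $s$ is $r$, and so $s=r$ almost surely. Thus, if $a$ is the number of coordinates equal to $+1$, then $a\ge r$ implies $s=r$. The event $a\ge r+1$ has positive probability. Hence $w=r+2j$ for some $j\ge1$, and $a\in\{0,\dots,r-1\}\cup\{r+j\}$.

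Condition on the first $r-2$ coordinates being $+1$, and let $b$ count the entries $+1$ among the other $2j+2$. Then $b\in\{0,1,j+2\}$, and $b$ has mean $j+1$ and variance $(j+1)/2$. Therefore
\[
0\le\E\big[(b-1)(b-j-2)\big]=\frac{j+1}2-j ,
\]
so $j=1$ and $w=r+2$.

The law of $\xi$ now has the form $\Pr(\xi=x)=2^{-w}(1+\beta x_1\cdots x_w)$. It vanishes at $x=\mathbf 1$, so $\beta=-1$. It also vanishes at $x=-\mathbf 1$, so $w$ is even. In particular, the random sign did not change the product of the coordinates.
\end{proof}

\begin{theorem}\label{thm:parity}
Let $c_r=1$ for odd $r$ and $c_r=2$ for even $r$. For every $\eta>0$ there is $h_0=h_0(r,\eta)$ with the following property. If every support occurring in a $(k,r)$-matrix $\Phi$ is shared by at least $h_0$ columns, then
\[
\gamma(\Phi)\le(c_r+\eta)k .
\]
For no $r$ can $c_r$ be replaced by a smaller constant.
\end{theorem}
\begin{proof}
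Sharpness follows from Hadamard matrices of order $k$ for odd $r$, and from Theorem \ref{thm:construction} for even $r$.

For the bound, consider a sequence of matrices in which each support is shared by at least $h$ columns, with $h\to\infty$. Then $k\to\infty$, as $h\le2^k$. It suffices to show that $\gamma(\Phi)\le(c_r+o(1))k$. Constants in $O(\cdot)$ depend only on $r$.

Fix a large constant $W$. By Lemma \ref{lem:parity} and compactness of the set of laws on $\{\pm1\}^w$, there is $\varepsilon\in(0,1/W]$ for which the following holds:
\begin{quote}
$(*)$ If $r+1\le w\le W$ and the hypothesis $\E\xi_T=0$ of Lemma \ref{lem:parity} is relaxed to $|\E\xi_T|\le\varepsilon$, then $r$ is even, $w=r+2$, and $\E[\xi_1\cdots\xi_w]\le-1+1/W$.
\end{quote}

{\bf Step-1: Most flags are unbiased.} For a support $B$ and $T\subseteq B$, let $\beta_B(T)$ be the mean of $u_T$ over the columns with support $B$. The sum of $\beta_B(T)^2$ over the $t$-subsets of $B$ is the mean of $e_t$ over pairs of these columns. For $2\le t\le r+1$, Lemma \ref{lem:basic}(b) therefore gives
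\[
\binom kt^{-1}\sum_{|T|=t}\beta_B(T)^2\le\frac1h+2^rk^{t/2}\binom kt^{-1}=o(1).
\]
Call a flag $(v,S)$ \emph{biased} if $|\beta_{B(v)}(T)|>\varepsilon$ for some nonempty $T\subseteq S$ of even size. By Markov's inequality, there are $o(Q)$ biased flags.

{\bf Step-2: Three kinds of pairs.} Consider the pairs $u\ne v$ with $w\ge r+1$. Call such a pair \emph{large} if $w>W$. If $w\le W$, call it \emph{irregular} when some flag $(v,S)$ with $S\subseteq B(u)$ is biased, and \emph{regular} otherwise. By Lemma \ref{lem:basic}(a), there are $o(kQ)$ irregular pairs. Their overlaps are bounded, so they contribute $o(kQ)$ to each sum below.

Let $R$ be the number of regular pairs, and let $L$ be the sum of $\binom w{r+1}$ over the large pairs. Both are $O(kQ)$, by (\ref{eq:flag}) and Lemma \ref{lem:basic}(a).

Regularity depends only on the two supports. Fix the supports $B,B'$ of a regular pair, choose $u,v$ independently and uniformly among the columns with these supports, and put $\xi=(u_xv_x)_{x\in B\cap B'}$. Then $\E\xi_T=\beta_B(T)\beta_{B'}(T)$, so $(*)$ applies. Hence $R=0$ if $r$ is odd. If $r$ is even, all regular pairs have $w=r+2$, and
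\begin{equation}\label{eq:regular}
\Big|\sum_{\rm regular}e_2\Big|=O(R/W),\qquad\sum_{\rm regular}e_{r+2}\le-(1-1/W)R .
\end{equation}

{\bf Step-3: Counting.} Lemma \ref{lem:basic}(c) with $(t,j)=(2,r)$ gives
\[
\sum_{u\ne v}(w-s^2)\binom{w-2}{r}\le(r+1)kQ .
\]
Pairs with $w\le r+1$ contribute nothing. A large pair contributes $(1+O(1/W))(r+1)\binom w{r+1}$. The regular pairs contribute $O(kQ/W)$ in total, by (\ref{eq:regular}). Thus $L\le(1+O(1/W)+o(1))kQ$.

For even $r$, we also use $(t,j)=(r+2,0)$, which gives
\[
-\sum_{u\ne v}e_{r+2}\le\frac{kQ}{r+2}.
\]
Since $r\ge2$, Lemma \ref{lem:basic}(b) shows that the large pairs contribute $O(L/W)$ here. By (\ref{eq:regular}), we get $(r+2)R\le(1+O(1/W)+o(1))kQ$.

Finally, (\ref{eq:flag}) yields
\[
\gamma(\Phi)\le1+\frac{L+(r+2)R}{Q}+o(k)\le\big(c_r+O(1/W)+o(1)\big)k ,
\]
and $W$ may be taken arbitrarily large.
\end{proof}

\section{The role of powers of two}

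Our construction needs characteristic two. For $r=2$, we show that this restriction belongs to the problem itself. No hypothesis on the supports is made in this section.

\begin{theorem}\label{thm:two}
For every $\delta>0$ there are $\eta>0$ and $k_0$ such that, if $k\ge k_0$ and $\tau(k,2)\ge(2-\eta)k$, then $|k/2^d-1|\le\delta$ for some integer $d$.
\end{theorem}

We shall find an approximate group inside any nearly extremal matrix. The following lemma is a metric version of the familiar fact that a set which is almost closed under multiplication is close to a subgroup (see Fournier \cite{fournier}). We multiply vectors in $\{\pm1\}^h$ coordinatewise and use the normalized Hamming distance, which is invariant under multiplication.

\begin{lemma}\label{lem:group}
Let $\rho=1/100$ and $0<\beta\le1/10$. Let $X\subseteq\{\pm1\}^h$ be nonempty, with pairwise distances at least $1/3$. Suppose that $xyz$ is within $\rho$ of $X$ for all but at most $\beta^2|X|^3$ triples $(x,y,z)\in X^3$. Then some power of two lies between $(1-\beta)|X|$ and $|X|/(1-2\beta)$.
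\end{lemma}
\begin{proof}
After multiplying $X$ by a suitable one of its elements, we may assume that $xy$ is within $\rho$ of $X$ for all but at most $\beta^2|X|^2$ pairs. Let $Y$ consist of those $y\in X$ for which at most $\beta|X|$ elements $x$ are exceptional. Then $|Y|\ge(1-\beta)|X|$.

For $y\in Y$, send $x$ to the element of $X$ within $\rho$ of $xy$, when there is one. This partial map is injective, since $X$ is separated. By composing such maps, we obtain for each product $g$ of $j$ elements of $Y$ an injective partial map $\pi_g:X\to X$. It is undefined on at most $j\beta|X|$ elements, and $g$ is within $j\rho$ of $x\,\pi_g(x)$ wherever it is defined.

Put $P=\{yy':y,y'\in Y\}$, and let $g,g'\in P$. As $6\beta<1$, there is $x\in Y$ with $\pi_{gg'}(x)\in Y$. Hence $gg'$ is within $4\rho$ of an element of $P$. Every element of $P$ either equals $\mathbf 1$ or has distance at least $1/3$ from $\mathbf 1$. So the distance between $g$ and $g'$ is either at most $4\rho$ or at least $1/3-4\rho>16\rho$.

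It follows that being within $4\rho$ is an equivalence relation on $P$, and that elements of $P$ within $16\rho$ are equivalent. Define the product of the classes of $g$ and $g'$ to be the class of an element of $P$ within $4\rho$ of $gg'$. Different choices give elements within $16\rho$ of each other, and so do the two bracketings of a triple product. The operation is thus well defined and associative. The class of $\mathbf 1$ is an identity, and every class squares to it. Therefore the number of classes is a power of two.

For fixed $y_0\in Y$, the elements $y_0y$ with $y\in Y$ are inequivalent, so there are at least $(1-\beta)|X|$ classes. On the other hand, a representative $g$ of a class gives at least $(1-2\beta)|X|$ pairs $(x,\pi_g(x))\in X^2$ whose product is within $2\rho$ of $g$. Different classes give different pairs. So there are at most $|X|/(1-2\beta)$ classes.
\end{proof}

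\begin{proof}[Proof of Theorem \ref{thm:two}]
Consider a sequence of $(k,2)$-matrices with $k\to\infty$ and $\gamma(\Phi)\ge(2-o(1))k$. It suffices to show that $k$ is $1+o(1)$ times a power of two.

Call two columns $u,v$ \emph{linked} if $w=4$ and $|s|=2$. In that case $u_Zv_Z=-1$ for $Z=B(u)\cap B(v)$. For a flag $(v,S)$, let $\ell$ be the number of columns that contain $S$ and are linked to $v$. Let $\sum^*$ denote summation over the pairs $u\ne v$ that have $w\ge3$ and are not linked.

{\bf Step-1: Linked pairs supply half of the gain.} Every pair in $\sum^*$ satisfies $(w-s^2)(w-2)\ge w^2/5$, because $|s|\le2$ and $s\equiv w\pmod2$. Linked pairs have $e_2=0$ and $e_4=-1$. Apply Lemma \ref{lem:basic}(c) with $(t,j)=(2,1),(2,2),(4,0)$ in turn. Using $(w-s^2)(w-2)(w-3)=w^3+O(w^2)$ and $|e_4|\le4w^2$, we get
\begin{equation}\label{eq:moments}
\sum\nolimits^*w^2\le5Mk^3,\qquad\sum\nolimits^*w^3\le Mk^4+O(Mk^3),
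\end{equation}
and the number of linked pairs is at most $M\binom k4+O(Mk^3)$. For a random flag, it follows that
\[
\E\ell\le k+O(1),\qquad\E(D-\ell)=1+\frac1Q\sum\nolimits^*\binom w3\le k+O(1).
\]
Since $\E D\ge(2-o(1))k$ by (\ref{eq:flag}), both expectations equal $(1+o(1))k$. In particular, $\sum^*w^3=(1+o(1))Mk^4$. Moreover, (\ref{eq:flag}) gives
\[
\E\frac{(D-2k)^2}{2kD}=\frac{\E D}{2k}-2+\frac{2k}{\gamma(\Phi)}=o(1),
\]
so $D/k\to2$ in probability.

{\bf Step-2: The other half comes from nearly equal supports.} For a column $v$, let $U(v)$ be the set of columns $u$ with $w(u,v)\ge k^{3/4}$, including $v$ itself. Their Gram matrix is $kI+E$ with $\|E\|_F\le2|U(v)|$. The sum $\sum_{u\in U(v)}w(u,v)$ is the trace of the principal submatrix of $\sum_{u\in U(v)}uu^T$ on $B(v)$. It is therefore at most the sum of the $k$ largest eigenvalues of $\sum_{u\in U(v)}uu^T$. The nonzero eigenvalues are those of the Gram matrix, so
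\[
\sum_{u\in U(v)}w\le k^2+2\sqrt k\,|U(v)|\le k^2+2k^{-1/4}\sum_{u\in U(v)}w .
\]
Writing $\omega=w/k$, we obtain $\sum_{U(v)}\omega\le(1+o(1))k$, uniformly in $v$.

By (\ref{eq:moments}), the pairs with $w<k^{3/4}$ contribute $o(Mk^4)$ to $\sum^*w^3$. Hence $\E\sum_{U(v)}\omega^3\ge(1-o(1))k$ for a random column $v$. Since $\omega^3\le\omega$, we conclude that
\[
\E\sum_{U(v)}(\omega-\omega^3)=o(k),\qquad\E\Big|\sum_{U(v)}\omega-k\Big|=o(k).
\]
Let $C(v)=\{u:w(u,v)>2k/3\}$. We have $\omega\le2(\omega-\omega^3)$ for $\omega\le2/3$, and $1-\omega\le\omega-\omega^3$ for $2/3<\omega\le1$. Consequently
\begin{equation}\label{eq:cluster}
\E\big||C(v)|-k\big|=o(k),\qquad\E\sum_{u\in C(v)}(k-w)=o(k^2).
\end{equation}

A column $u$ fails to contain a random triple of $B(v)$ with probability at most $3(1-\omega)$. So, for a random flag $(v,S)$, the expected number of members of $C(v)$ not containing $S$ is $o(k)$. No member of $C(v)$ is linked to $v$, and $\E(D-\ell)=(1+o(1))k$. Hence the expected number of columns that contain $S$ but are neither in $C(v)$ nor linked to $v$ is $o(k)$. As $D/k\to2$, we also get $\ell/k\to1$ in probability.

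We may therefore choose $\varepsilon=o(1)$ so that all but at most $\varepsilon Q$ flags $(v,S)$ are \emph{good}, in the following sense:
\begin{enumerate}
\item[(i)] at most $\varepsilon k$ members of $C(v)$ fail to contain $S$;
\item[(ii)] at most $\varepsilon k$ columns containing $S$ are neither in $C(v)$ nor linked to $v$;
\item[(iii)] $\ell\ge k/2$.
\end{enumerate}

{\bf Step-3: Most triples lie in a parity check.} A linked pair $(v,u)$ with overlap $Z$ \emph{extends} the four flags $(v,S)$ with $S\subset Z$. Call the pair good if all eight flags $(v,S)$ and $(u,S)$ with $S\subset Z$ are good. Since $D\le4k$, at most $8\varepsilon kQ$ linked pairs are not good. By (iii), at most $64\varepsilon Q$ good flags have no good extension. So all but $o(Q)$ flags extend to a good pair.

Let $(v,u)$ be a good pair with overlap $Z$. By (i), applied to two triples in $Z$, all but at most $2\varepsilon k$ members of $C(v)$ contain $Z$. For large $k$ none of them lies in $C(u)$, because $w(u,v)=4$. By (ii) for $u$, all but at most $\varepsilon k$ of them are linked to $u$. Such a column $v'$ meets $u$ exactly in $Z$, so $v'_Z=-u_Z=v_Z$. Thus
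\begin{equation}\label{eq:check}
v'_Z=v_Z\quad\text{for all but at most $3\varepsilon k$ columns $v'\in C(v)$.}
\end{equation}

By (\ref{eq:cluster}) and Markov's inequality, we can now fix one column $v$ with three properties: $h=|C(v)|=(1+o(1))k$; $\sum_{u\in C(v)}(k-w)=o(k^2)$; and all but $o(k^3)$ triples in $B(v)$ lie in a $4$-set $Z\subseteq B(v)$ satisfying (\ref{eq:check}).

{\bf Step-4: An approximate group.} Let $H$ be the $k\times h$ matrix with entries $v_xv'_x$, for $x\in B(v)$ and $v'\in C(v)$. Denote its rows by $y_x$. The matrix $H$ has $o(k^2)$ zero entries. If $G$ is the Gram matrix of $C(v)$, then $0\preceq H^TH\preceq G$. Hence
\[
\sum_{x,x'}\langle y_x,y_{x'}\rangle^2=\|H^TH\|_F^2\le\|G\|_F^2\le hk^2+4h^2=(1+o(1))k^3 .
\]
By the Cauchy--Schwarz inequality, the terms with $x=x'$ already contribute $(1-o(1))k^3$. So the other terms sum to $o(k^3)$.

Discard each row that has more than $h/20$ zeros, or whose inner product with some other row exceeds $h/10$ in absolute value. Only $o(k)$ rows are discarded. Now replace every zero of $H$ by $1$. The retained rows have inner products at most $h/5$ in absolute value. They form a set $X\subseteq\{\pm1\}^h$ of size $(1-o(1))k$, with pairwise distances at least $1/3$.

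By (\ref{eq:check}), for all but $o(k^3)$ triples of retained rows $y_a,y_b,y_c$, the product $y_ay_by_c$ is within $3\varepsilon k/h\le1/100$ of some row $y_z$. Given $a,b,z$, there is at most one such $c$, since $X$ is separated. Hence the discarded rows $y_z$ account for only $o(k^3)$ triples. Lemma \ref{lem:group} now applies with $\beta=o(1)$, and gives a power of two equal to $(1+o(1))k$.
\end{proof}

\noindent\textbf{Remark-4:} By Theorems \ref{thm:construction} and \ref{thm:upper}, $\tau(k,2)/k\to2$ along $k=2^d$. By Theorem \ref{thm:two}, $\limsup\tau(k,2)/k<2$ along $k=3\cdot2^d$, although Hadamard matrices of these orders exist for all $d\ge2$.

\section{Concluding remarks}

Sign changes and Hadamard insertion together give twice the column size of Hadamard insertion alone, when $r$ is even and $k$ is a power of two. This is asymptotically optimal among all ternary matrices for $r=2$, and among matrices with often repeated supports for every even $r$.

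Two questions are left open. For $r\ge3$, we have only shown that $\limsup_k\tau(k,r)/k$ lies between $c_r$ and $2^{r-1}$, and we do not know whether the hypothesis on supports in Theorem \ref{thm:parity} can be dropped. For $r=2$, we have not determined $\tau(k,2)/k$ between consecutive powers of two.

\begin{thebibliography}{99}
\bibitem{amini} A. Amini, F. Marvasti, Deterministic construction of binary, bipolar and ternary compressed sensing matrices, IEEE Trans. Inform. Theory 57 (2011) 2360--2370.
\bibitem{bryant} D. Bryant, P. \'O Cath\'ain, An asymptotic existence result on compressed sensing matrices, arXiv:1403.2807.
\bibitem{craigen} R. Craigen, Signed groups, sequences, and the asymptotic existence of Hadamard matrices, J. Combin. Theory Ser. A 71 (1995) 241--254.
\bibitem{delsarte} P. Delsarte, An algebraic approach to the association schemes of coding theory, Philips Res. Rep. Suppl. 10 (1973).
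\bibitem{devore} R. A. DeVore, Deterministic constructions of compressed sensing matrices, J. Complexity 23 (2007) 918--925.
\bibitem{steiner} M. Fickus, D. G. Mixon, J. C. Tremain, Steiner equiangular tight frames, Linear Algebra Appl. 436 (2012) 1014--1027.
\bibitem{fournier} J. J. F. Fournier, Sharpness in Young's inequality for convolution, Pacific J. Math. 72 (1977) 383--397.
\bibitem{fk} P. Frankl, A. Kupavskii, Erd\H{o}s--Ko--Rado theorem for $\{0,\pm1\}$-vectors, J. Combin. Theory Ser. A 155 (2018) 157--179.
\bibitem{fr} P. Frankl, V. R\"odl, Near perfect coverings in graphs and hypergraphs, European J. Combin. 6 (1985) 317--326.
\bibitem{johnson} S. M. Johnson, A new upper bound for error-correcting codes, IRE Trans. Inform. Theory 8 (1962) 203--207.
\bibitem{kumar} A. Kumar, S. Maitra, S. Roy, Almost perfect mutually unbiased bases that are sparse, arXiv:2402.03964.
\bibitem{ls} I. Lobatskii, Y. Shubin, On the maximum number of vectors in $\{0,\pm1\}^n$ with forbidden inner products, arXiv:2606.12178.
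\bibitem{chirps} T. Pllaha, O. Tirkkonen, R. Calderbank, Binary subspace chirps, arXiv:2102.12384.
\bibitem{rodl} V. R\"odl, On a packing and covering problem, European J. Combin. 6 (1985) 69--78.
\bibitem{sjs} P. Sasmal, P. Jampana, C. S. Sastry, Construction of highly redundant incoherent unit norm tight frames as a union of orthonormal bases, J. Complexity 54 (2019).
\bibitem{source} P. Sasmal, R. R. Naidu, C. S. Sastry, P. V. Jampana, Deterministic construction of sparse binary and ternary matrices from existing binary sensing matrices, arXiv:1503.01402.
\bibitem{ty} R. Takhanov, S. Yun, Classification of independent sets in signed Johnson graphs and applications to kissing arrangements, arXiv:2606.03299.
\bibitem{tiet} A. Tiet\"av\"ainen, An upper bound on the covering radius as a function of the dual distance, IEEE Trans. Inform. Theory 36 (1990) 1472--1474.
\bibitem{welch} L. R. Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inform. Theory 20 (1974) 397--399.
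\end{thebibliography}

\end{document}
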